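# How Close Backward Induction and Normal-Extensive Form Equivalence Come to Subtree Perfectness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huntley and Troffaes proved that subtree perfectness of a choice function implies both backward induction and normal-extensive form equivalence. We determine how far this can be reversed, for finitely many states, real rewards, and choice functions that respect dominance, are continuous, and allow compensation in every state. No ordering is assumed. With at least five states, the two consequences together force a fixed additive utility on all states but one. The solution of an unconditional tree then maximizes this utility in every subtree that it reaches and that excludes the remaining state. Examples show that the exceptional state cannot be removed, and that four states do not suffice. We also characterize equivalence alone, for path independent choice on at least four states. Finally, for maximality under a strictly positive credal set, we show that $\Theta(\ell^{r-1})$ extensive form solutions are needed, in the worst case, to express the normal form solution of a tree with $\ell$ leaves. Here $r\ge1$ is the largest number of disjoint events with imprecise conditional probabilities.

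## 1. Introduction

A subject who has found all optimal strategies of a sequential decision problem may wish to record them by marking arcs in the decision tree. This works when the strategies that follow marked arcs are exactly the optimal ones. If it works in every tree, then the subject's theory of choice has *normal-extensive form equivalence*. The subject may also wish to find the optimal strategies by *backward induction*, discarding options locally from right to left.

Huntley and Troffaes [8] derive both conveniences from one requirement, modelled on Selten's subgame perfectness [11]. It is called *subtree perfectness*, and says that solving a tree commutes with passing to a subtree. Their abstract describes subtree perfectness and normal-extensive form equivalence as equivalent. The theorem they prove [8, Theorem 32] is the implication from the first to the second.

The reverse implication fails, as a small example shows. There are four states, and the subject knows only that no state is more than twice as likely as another. She maximizes lower expectation. If one of the first two states obtains, she is told so, and chooses between the gambles $(3,-2)$ and $(0,0)$ on these states. Otherwise she receives $k$. For $k=0$, her two strategies have lower expectations $-1/5$ and $0$. For $k=12$, these are $13/3$ and $4$. So her choice depends on a reward that she can no longer receive when she makes it. Nevertheless, her optimal strategies can be recorded by marking arcs in every tree (Example 4).

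We ask how much of subtree perfectness can be recovered from its two consequences. We take a finite possibility space and real rewards, and call a choice function *regular* if it satisfies three conditions of dominance, continuity, and compensation. The usual criteria of $\Gamma$-maximin, maximality, and E-admissibility are regular when all states have positive lower probability.

Our main result is Theorem 11. With at least five states, a regular choice function that has both consequences uses one fixed additive utility on all states except one. The solution of an unconditional tree can depend on the context of a subtree only while the exceptional state is still possible. This is sharp in three ways:

- The trade-off between the exceptional state and the others can be any regular path independent choice function on the plane.
- The exception remains even under the full mixture property of [8].
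- With four states, the context can matter on every pair of states.

We then measure the cost of allowing more imprecision under maximality. Theorem 14 gives, for every strictly positive credal set, the exact order of the number of extensive form solutions needed to express a normal form solution.

The closest earlier work on equivalence is that of Gul and Lantto [6] and Grant, Kajii, and Polak [4]. They connect the interchangeability of optimal plans with betweenness and implicit additive utility, and the example above is of their type. They start from a total preorder. Our Theorem 9 dispenses with it, and this is where a single exceptional state first appears. Adding backward induction then confines all departures from a fixed utility to one state.

Sections 2 and 3 fix notation and recall the results of [8]. Section 4 characterizes equivalence, and Section 5 adds backward induction. Section 6 contains the lower bound for maximality. Section 7 compares the results with earlier work. The lemmas are proved in the appendix.

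## 2. Decision Trees

### 2.1. Notation

Let $\Omega$ be a set of $n$ states. A *gamble* on a non-empty event $B\subseteq\Omega$ is an element of $\mathbb R^B$. If $x$ and $z$ are gambles on disjoint events, then $x\oplus z$ is the combined gamble on their union. A gamble $y$ *dominates* $x$ if $y\ge x$ pointwise and $y\ne x$. The symbols $\mathcal X$ and $\mathcal Y$ denote non-empty finite sets of gambles on a common event.

A decision tree is a finite rooted tree of decision nodes, chance nodes, and leaves with real rewards. Each node $N$ has a non-empty event $\operatorname{ev}(N)$, consisting of the states still possible there. The children of a decision node have the same event as that node. The events of the children of a chance node partition its event. We write $\operatorname{ev}(T)$ for the event at the root of $T$, and $\operatorname{st}_N(T)$ for the subtree at $N$. The tree is *unconditional* if $\operatorname{ev}(T)=\Omega$.

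We use $\sqcup$ for joining trees at a decision node, and $\odot$ for joining them at a chance node. A gamble on $B$ is also regarded as a tree, with one leaf for each state in $B$.

These conventions follow Hammond [7]. In [8], gambles also carry values outside the conditioning event. Appendix A.1 shows that our results apply in that setting too.

### 2.2. Extensive and Normal Form Solutions

An *extensive form solution* of $T$ keeps a non-empty set of arcs at each decision node, and drops the nodes that become unreachable. A *normal form decision*, or *strategy*, keeps exactly one arc at each of its decision nodes. The set of strategies of $T$ is $\operatorname{nfd}(T)$. Each strategy yields a gamble on $\operatorname{ev}(T)$, and the set of these gambles is $\operatorname{gamb}(T)$.

A *normal form solution* is a non-empty set $\mathcal S\subseteq\operatorname{nfd}(T)$. It *reaches* $N$ if one of its strategies contains $N$. In that case, $\operatorname{st}_N(\mathcal S)$ is the set of subtrees at $N$ of those strategies in $\mathcal S$ that contain $N$.

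## 3. Choice Functions

### 3.1. Known Conditions

A *choice function* selects a non-empty subset $\operatorname{opt}(\mathcal X|B)$ of every $\mathcal X\subseteq\mathbb R^B$, for every non-empty event $B$. We omit $B$ when $B=\Omega$. The solution $\operatorname{norm}_{\operatorname{opt}}(T)$ consists of all strategies whose gamble lies in $\operatorname{opt}(\operatorname{gamb}(T)|\operatorname{ev}(T))$.

We call $\operatorname{opt}$ *subtree perfect* if
$$\operatorname{st}_N(\operatorname{norm}_{\operatorname{opt}}(T))=\operatorname{norm}_{\operatorname{opt}}(\operatorname{st}_N(T))$$
whenever $\operatorname{norm}_{\operatorname{opt}}(T)$ reaches $N$.

Backward induction starts at the leaves. At each node, it forms the strategies that can be built from those kept at the children, and keeps the ones that are optimal among these, given the node's event. We say that $\operatorname{opt}$ *satisfies backward induction* if the result is always $\operatorname{norm}_{\operatorname{opt}}(T)$.

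**Property 1** (Path independence). For all $B$ and all $\mathcal Y\subseteq\mathcal X\subseteq\mathbb R^B$:

- (a) $\operatorname{opt}(\mathcal X|B)\cap\mathcal Y\subseteq\operatorname{opt}(\mathcal Y|B)$;
- (b) if $\operatorname{opt}(\mathcal X|B)\subseteq\mathcal Y$, then $\operatorname{opt}(\mathcal Y|B)=\operatorname{opt}(\mathcal X|B)$.

**Property 2** (Backward mixture property). For all $\emptyset\ne A\subsetneq B$, $\mathcal X\subseteq\mathbb R^A$, and $z\in\mathbb R^{B\setminus A}$,
$$\operatorname{opt}(\mathcal X\oplus z|B)\subseteq\operatorname{opt}(\mathcal X|A)\oplus z.$$
If equality always holds, then $\operatorname{opt}$ has the *mixture property*.

**Theorem 1** (Huntley and Troffaes [8, Lemma 15 and Theorems 22, 25, 32]).

1. *A choice function is subtree perfect if and only if it has the mixture property and each $\operatorname{opt}(\cdot|B)$ maximizes a total preorder.*
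2. *It satisfies backward induction if and only if it has Properties 1 and 2.*
3. *If it is subtree perfect, then for every $T$ there is an extensive form solution $S$ with $\operatorname{norm}_{\operatorname{opt}}(T)=\operatorname{nfd}(S)$.*

### 3.2. Regularity

We call a choice function *regular* if it has the next three properties. The last two concern only unconditional choice.

**Property 3** (Dominance). No element of $\operatorname{opt}(\mathcal X|B)$ is dominated by an element of $\mathcal X$.

**Property 4** (Continuity). For every $k$, the set of $(X_1,\dots,X_k)\in(\mathbb R^\Omega)^k$ with $X_1\in\operatorname{opt}(\{X_1,\dots,X_k\})$ is closed.

**Property 5** (Compensation). For all $X,Y\in\mathbb R^\Omega$ and $\omega\in\Omega$, there are $s,t\in\mathbb R$ such that
$$Y\notin\operatorname{opt}(\{Y,X+s1_\omega\})\qquad\text{and}\qquad X+t1_\omega\notin\operatorname{opt}(\{Y,X+t1_\omega\}).$$

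Throughout, a *credal set* $\mathcal M$ is a non-empty compact convex set of strictly positive probability mass functions on $\Omega$. It gives rise to three standard choice functions [9, 12]:

- *$\Gamma$-maximin* maximizes $\min_{P\in\mathcal M}E_P(x|B)$.
- *Maximality* rejects $x$ if some available $y$ has $E_P(y-x|B)>0$ for all $P\in\mathcal M$. We then say that $y$ *beats* $x$.
- *E-admissibility* keeps the gambles that maximize $E_P(\cdot|B)$ for some $P\in\mathcal M$.

All three are regular and path independent. Maximality also has the mixture property, because $E_P(y\oplus z-x\oplus z|B)=P(A|B)E_P(y-x|A)$ for gambles $x,y$ on $A$.

A *utility* is a family $u=(u_\omega)_{\omega\in\Omega}$ of increasing bijections of $\mathbb R$. These are necessarily continuous. For a gamble $x$ on $A$, put
$$u(x)=\sum_{\omega\in A}u_\omega(x(\omega)).$$
Maximizing $u$ is subtree perfect by Theorem 1. We denote the resulting solutions by $\operatorname{norm}_u(T)$.

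Two utilities $u$ and $v$ *agree on* $A$ if there are $a>0$ and constants $b_\omega$ with $v_\omega=au_\omega+b_\omega$ for all $\omega\in A$. This is an equivalence relation. Any one state determines $a$, so agreement on two intersecting events implies agreement on their union. To *agree off* $\omega$ is to agree on $\Omega\setminus\{\omega\}$.

## 4. Normal-Extensive Form Equivalence

### 4.1. Definition and Example

**Definition 2.** A choice function has *equivalence at $B$* if every tree $T$ with $\operatorname{ev}(T)=B$ has an extensive form solution $S$ such that $\operatorname{norm}_{\operatorname{opt}}(T)=\operatorname{nfd}(S)$. It has *normal-extensive form equivalence*, or briefly *equivalence*, if this holds at every non-empty $B$.

This is the notion of [8, Section 7.2]. It can be expressed without trees.

**Property 6** (Splicing at $B$). Let $\emptyset\ne A\subsetneq B$, let $x,y\in\mathbb R^A$, and let $z,z'\in\mathbb R^{B\setminus A}$. Suppose that $\mathcal X$ contains $x\oplus z$, $x\oplus z'$, $y\oplus z$, and $y\oplus z'$. If $x\oplus z$ and $y\oplus z'$ belong to $\operatorname{opt}(\mathcal X|B)$, then so do $x\oplus z'$ and $y\oplus z$.

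**Lemma 3.** *A choice function has equivalence at $B$ if and only if it satisfies splicing at $B$.*

Every utility satisfies
$$u(x\oplus z)+u(y\oplus z')=u(x\oplus z')+u(y\oplus z).\tag{1}$$
So splicing holds whenever each $\operatorname{opt}(\mathcal X|B)$ is the set of maximizers of some utility, even one that depends on $\mathcal X$.

**Example 4.** Let $n\ge3$, and use $\Gamma$-maximin with
$$\mathcal M=\{P: P(\omega)\le2P(\omega')\text{ for all }\omega,\omega'\}.$$
The members of $\mathcal M$ are the normalizations of the vectors in $[1,2]^\Omega$. Put $\varphi(s)=\min\{s,2s\}$. The lower expectation of $x$ given $B$ is then the unique $t$ with
$$\sum_{\omega\in B}\varphi(x(\omega)-t)=0.$$
If $t^*$ is the largest lower expectation in $\mathcal X$, then the optimal gambles are exactly the maximizers of $\sum_{\omega\in B}\varphi(x(\omega)-t^*)$. Equivalence follows from Eq. (1) and Lemma 3.

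Now take any pair $A$ of states. Consider the tree that offers $(3,-2)$ or $(0,0)$ if $A$ obtains, and gives $k$ otherwise. For $k=0$, only $(0,0)$ is optimal, because $\varphi(3)+\varphi(-2)<0$. For large $k$, both lower expectations lie between $3$ and $k$, so the option $(x_1,x_2)$ has value
$$\frac{2(x_1+x_2)+(n-2)k}{n+2}.$$
Then only $(3,-2)$ is optimal. Thus, on every pair of states, the solution depends on the surrounding tree.

### 4.2. Necessary and Sufficient Conditions

Without a preorder there are no indifference surfaces to work with. The boundaries of the following sets take their place.

**Definition 5.** A set $L\subseteq\mathbb R^\Omega$ is *tight* if:

- $L$ is closed, non-empty, and different from $\mathbb R^\Omega$;
- $Y\le X$ and $X\in L$ imply $Y\in L$;
- $\mathcal X\cap\partial L\subseteq\operatorname{opt}(\mathcal X)$ for all $\mathcal X\subseteq L$.

A finite intersection of tight sets is tight. Indeed, it is non-empty by the second condition, and each of its boundary points is a boundary point of one of the sets.

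**Lemma 6.** *Let $\operatorname{opt}$ be regular and path independent, and let $X\in\mathcal X\subseteq\mathbb R^\Omega$. Then $X\in\operatorname{opt}(\mathcal X)$ if and only if $X\in\partial L$ for some tight set $L\supseteq\mathcal X$.*

For a utility $u$, let $L_u=\{X\in\mathbb R^\Omega:u(X)\le0\}$. Its boundary is the set where $u=0$.

**Lemma 7.** *Let $n\ge4$, and let $\operatorname{opt}$ be regular and path independent, with equivalence at $\Omega$. Then every tight set equals $L_u$ for some utility $u$.*

Call two utilities $u$ and $v$ *compatible* if one of $L_u$ and $L_v$ contains the other, or if $u$ and $v$ agree off some state.

**Lemma 8.** *Let $n\ge4$. If $u,v,w$ are utilities with $L_u\cap L_v=L_w$, then $u$ and $v$ are compatible.*

Say that $u$ *supports* $X$ in $\mathcal X$ if $u(X)=0=\max_{Y\in\mathcal X}u(Y)$.

**Theorem 9** (Equivalence theorem). *Let $n\ge4$, and let $\operatorname{opt}$ be regular and path independent. The following are equivalent.*

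1. *$\operatorname{opt}$ has equivalence at $\Omega$.*
2. *There is a set $\mathcal U$ of pairwise compatible utilities such that, for all $\mathcal X\subseteq\mathbb R^\Omega$,*
$$\operatorname{opt}(\mathcal X)=\{X\in\mathcal X:\text{some }u\in\mathcal U\text{ supports }X\text{ in }\mathcal X\}.\tag{2}$$
3. *For every $\mathcal X\subseteq\mathbb R^\Omega$, there is a utility whose maximizers in $\mathcal X$ are exactly the elements of $\operatorname{opt}(\mathcal X)$.*

*When these conditions hold, one can take $\mathcal U=\{u:L_u\text{ is tight}\}$.*

*Proof.* Assume condition 1, and let $\mathcal U=\{u:L_u\text{ is tight}\}$. Lemmas 6 and 7 give Eq. (2). For $u,v\in\mathcal U$, the set $L_u\cap L_v$ is tight, so $u$ and $v$ are compatible by Lemmas 7 and 8. This proves condition 2.

Next, for each $X\in\operatorname{opt}(\mathcal X)$, take a tight set as in Lemma 6. The intersection of these sets is tight, so it equals some $L_u$. It contains $\mathcal X$, and has every optimal gamble on its boundary. By tightness, no other element of $\mathcal X$ is on its boundary. This proves condition 3.

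Condition 3 implies condition 1 by Eq. (1) and Lemma 3.

Finally, assume condition 2. In the setting of Property 6 with $B=\Omega$, let $u\in\mathcal U$ support $x\oplus z$, and let $v\in\mathcal U$ support $y\oplus z'$.

If $L_u\subseteq L_v$, then $y\oplus z'$ lies in $L_u$ but not in its interior. So $u$ supports it, and by Eq. (1), $u$ supports all four gambles. The case $L_v\subseteq L_u$ is symmetric.

Otherwise, $u$ and $v$ agree on one side of the partition, say on $\Omega\setminus A$. Support gives $u(z')\le u(z)$ and $v(z)\le v(z')$, and agreement turns both into equalities. Hence $u$ supports $x\oplus z'$ and $v$ supports $y\oplus z$. Splicing holds in each case, and Lemma 3 applies. ∎

## 5. Backward Induction

### 5.1. One Exceptional State

For a regular choice function, backward induction alone asks nothing of unconditional choice beyond path independence. To secure Property 2, it suffices to keep all undominated gambles conditional on every $B\ne\Omega$. Equivalence alone lets the utility vary with the problem in every state, as Example 4 shows. Together they are far more restrictive.

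**Lemma 10.** *If two utilities $u$ and $v$ do not agree on a pair $A$ of states, then there are $x,y\in\mathbb R^A$ with $u(x)>u(y)$ and $v(x)<v(y)$.*

A *planar choice function* is a choice function on finite subsets of $\mathbb R^2$ that has Properties 1, 3, 4, and 5, with $\mathbb R^2$ in the role of $\mathbb R^\Omega$.

**Theorem 11** (One state theorem). *Let $n\ge5$, and let $\operatorname{opt}$ be a regular choice function that satisfies backward induction and has normal-extensive form equivalence. Then there are a state $\omega_0$, a utility $u$, and a planar choice function $c$ with the following properties.*

*(i) Put $\pi(X)=\big(X(\omega_0),\sum_{\omega\ne\omega_0}u_\omega(X(\omega))\big)$. For all $\mathcal X\subseteq\mathbb R^\Omega$,*
$$\operatorname{opt}(\mathcal X)=\{X\in\mathcal X:\pi(X)\in c(\pi(\mathcal X))\}.\tag{3}$$

*(ii) If $T$ is unconditional, $\operatorname{norm}_{\operatorname{opt}}(T)$ reaches $N$, and $\omega_0\notin\operatorname{ev}(N)$, then*
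$$\operatorname{st}_N(\operatorname{norm}_{\operatorname{opt}}(T))=\operatorname{norm}_u(\operatorname{st}_N(T)).$$

*Conversely, for any $\omega_0$, $u$, and $c$, Eq. (3) is the unconditional part of a regular choice function that satisfies backward induction and has equivalence.*

*Proof.* Let $\mathcal U=\{u:L_u\text{ is tight}\}$. By Theorem 9, Eq. (2) holds. In particular, $\mathcal U$ is non-empty.

*Step 1. If $u\in\mathcal U$, $\emptyset\ne B\subsetneq\Omega$, and $x$ maximizes $u$ in $\mathcal X\subseteq\mathbb R^B$, then $x\in\operatorname{opt}(\mathcal X|B)$.*

Choose a gamble $z$ on $\Omega\setminus B$ with $u(z)=-u(x)$. Then $u$ supports $x\oplus z$ in $\mathcal X\oplus z$, so $x\oplus z$ is optimal there. Now apply Property 2.

*Step 2. Any $u,v\in\mathcal U$ agree off some state.*

Form the graph on $\Omega$ whose edges are the pairs on which $u$ and $v$ do not agree. Suppose that it has disjoint edges $A$ and $A'$. By Lemma 10, there are $x,y$ on $A$ and $z,z'$ on $A'$ with
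$$u(x)>u(y),\qquad v(x)<v(y),\qquad u(z)>u(z'),\qquad v(z)<v(z').$$
Put $B=A\cup A'$. Since $n\ge5$, we have $B\ne\Omega$. For $\varepsilon>0$, let
$$\mathcal X=\{x\oplus z,\ x\oplus z',\ y\oplus z,\ y\oplus z',\ (x\oplus z')+\varepsilon\}.$$
If $\varepsilon$ is small, then $x\oplus z$ maximizes $u$ in $\mathcal X$, and $y\oplus z'$ maximizes $v$. Both are optimal given $B$, by Step 1. Splicing at $B$ makes $x\oplus z'$ optimal as well, which contradicts dominance.

A graph without two disjoint edges either has a vertex meeting all edges, or is a triangle together with isolated vertices. The second case cannot occur. An isolated vertex $k$ gives agreement on $\{i,k\}$ and $\{j,k\}$, and hence on $\{i,j\}$, for all other vertices $i,j$. So some state meets all edges. The utilities agree on every pair that avoids this state, and therefore agree off it.

*Step 3. There is one state $\omega_0$ off which all members of $\mathcal U$ agree.*

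This is clear if all members agree on $\Omega$. Otherwise, take $u,v\in\mathcal U$ that do not agree on $\Omega$, and a state $\omega_0$ off which they agree.

Suppose that some $w\in\mathcal U$ does not agree with $u$ off $\omega_0$. Then it does not agree with $v$ off $\omega_0$ either. By Step 2, it agrees with $u$ off some $\omega_1\ne\omega_0$, and with $v$ off some $\omega_2\ne\omega_0$. Choose $\omega_3\notin\{\omega_0,\omega_1,\omega_2\}$. Both $u$ and $v$ agree with $w$, and hence with each other, on $\{\omega_0,\omega_3\}$. This pair intersects $\Omega\setminus\{\omega_0\}$, so $u$ and $v$ agree on $\Omega$, a contradiction.

*Step 4. Statements (i) and (ii).*

Fix $u\in\mathcal U$. By Step 3, $v(X)$ is a function of $\pi(X)$ for each $v\in\mathcal U$. So, by Eq. (2), whether $X\in\mathcal X$ is optimal depends only on $\pi(X)$ and $\pi(\mathcal X)$. This defines $c$ and gives Eq. (3).

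Fix $\omega_1\ne\omega_0$. On the gambles that vanish outside $\{\omega_0,\omega_1\}$, the map $\pi$ is a homeomorphism onto $\mathbb R^2$ that acts by an increasing bijection in each coordinate. Hence $c$ inherits Properties 1, 3, 4, and 5.

For (ii), take any optimal strategy containing $N$, and let $v\in\mathcal U$ support its gamble in $\operatorname{gamb}(T)$. Since $u$ and $v$ agree on $\operatorname{ev}(N)$, replacing the continuation at $N$ changes $v$ by a fixed positive multiple of the change in $u$. The continuation must therefore maximize $u$. Replacing it by any other maximizer leaves $v=0$, and so gives another optimal strategy. These are the two required inclusions.

*Step 5. The converse.*

For $x\in\mathbb R^B$, put
$$\pi_B(x)=\Big(x(\omega_0),\ \sum_{\omega\in B\setminus\{\omega_0\}}u_\omega(x(\omega))\Big),$$
where the first coordinate is read as $0$ if $\omega_0\notin B$. Use Eq. (3) for $B=\Omega$. For $B\ne\Omega$, let $\operatorname{opt}(\mathcal X|B)$ consist of the gambles whose image is undominated in $\pi_B(\mathcal X)$.

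Choosing through images preserves path independence. Each $\pi_B$ is continuous and preserves domination. Varying the reward in one state moves one coordinate of $\pi$ over all of $\mathbb R$. Thus $\operatorname{opt}$ is path independent and regular.

For every $B$, including $\Omega$, optimal gambles have undominated images. Since $\pi_B(x\oplus z)=\pi_A(x)+\pi_{B\setminus A}(z)$, Property 2 follows. Backward induction therefore holds by Theorem 1.

To check splicing, we may assume by symmetry that $\omega_0\notin B\setminus A$. If $x\oplus z$ and $y\oplus z'$ have undominated images, then $u(z)\ge u(z')$ and $u(z')\ge u(z)$. So $x\oplus z'$ has the same image as $x\oplus z$, and $y\oplus z$ has the same image as $y\oplus z'$. Both are optimal. ∎

### 5.2. Two Examples

One might hope that the full mixture property removes the exceptional state. It does not, however many states there are.

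**Example 12.** Let $n\ge2$, and let $P_0$ be uniform on $\Omega\setminus\{\omega_0\}$. Use maximality with
$$\mathcal M=\{\lambda\delta_{\omega_0}+(1-\lambda)P_0:\ 1/3\le\lambda\le2/3\}.$$
This choice function is regular and path independent, and has the mixture property. In particular, it satisfies backward induction.

In Property 6, one side of the partition, say $B\setminus A$, avoids $\omega_0$. All members of $\mathcal M$ have the same conditional expectation there. Optimality of $x\oplus z$ and $y\oplus z'$ forces $z$ and $z'$ to have equal conditional expectation, so exchanging them changes no expectation. Hence equivalence holds.

Let $Y$ equal $6$ at $\omega_0$ and $-6$ elsewhere. Its expectations fill $[-2,2]$, so
$$\operatorname{opt}(\{0,Y\})=\{0,Y\},\qquad\operatorname{opt}(\{0,1,Y\})=\{1,Y\}.$$
Subtree perfectness therefore fails in the tree $(0\sqcup Y)\sqcup1$, which is patterned on [8, Example 12].

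The fifth state was used only to make $B$ a proper event in Step 2. It is nevertheless indispensable.

**Example 13.** Let $n=4$. Take unconditional choice from Example 4. For $B\ne\Omega$, let $\operatorname{opt}(\mathcal X|B)$ consist of all undominated gambles in $\mathcal X$. This choice function is regular and has Properties 1 and 2, so it satisfies backward induction.

Equivalence at $\Omega$ was shown in Example 4. If $B\ne\Omega$, then any partition of $B$ into two parts has a part with one state, say $B\setminus A$. If $x\oplus z$ and $y\oplus z'$ are both undominated in a set containing all four combinations, then $z=z'$. So splicing holds at $B$.

Thus all hypotheses of Theorem 11 hold except $n\ge5$. Yet, by Example 4, the solution depends on the surrounding tree on every pair of states. Statement (ii) fails for every $\omega_0$ and every $u$.

## 6. Counting Extensive Form Solutions

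When one extensive form solution cannot express the normal form solution, a short list of them might. We now determine how long this list must be for maximality.

Fix a credal set $\mathcal M$, and let $\operatorname{opt}$ be maximality. Let $\kappa(T)$ be the least $k$ for which there are extensive form solutions $S_1,\dots,S_k$ with
$$\operatorname{norm}_{\operatorname{opt}}(T)=\operatorname{nfd}(S_1)\cup\dots\cup\operatorname{nfd}(S_k).$$
Let $\kappa_{\mathcal M}(\ell)$ be the largest value of $\kappa(T)$ over unconditional trees with at most $\ell$ leaves.

Call a non-empty event $A$ *precise* if $P(\cdot|A)$ is the same for all $P\in\mathcal M$, and *imprecise* otherwise. An event is imprecise exactly when it contains an imprecise pair. Let $r(A)$ be the largest number of pairwise disjoint imprecise subsets of $A$, and put $r=r(\Omega)$. If $r=0$, then maximality is expected utility maximization, and $\kappa_{\mathcal M}(\ell)=1$.

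**Theorem 14** (Covering theorem). *Let $\mathcal M$ be a credal set with $r\ge1$. For all positive integers $\ell$ and $m$,*
$$\kappa_{\mathcal M}(\ell)\le\ell^{\,r-1},\qquad \kappa_{\mathcal M}(2rm+n+1)\ge\frac{m^{r-1}}{r},\qquad \kappa_{\mathcal M}(3n+1)\ge\binom{r}{\lfloor r/2\rfloor}.$$
*In particular, $\kappa_{\mathcal M}(\ell)=\Theta(\ell^{r-1})$ for fixed $\mathcal M$.*

*Proof.* *Lower bounds.* Choose disjoint imprecise pairs $A_1,\dots,A_r$. Let $P$ have the largest Euclidean norm in $\mathcal M$, and define the gamble $G(\omega)=\|P\|^2-P(\omega)$. Then $E_P(G)=0$, and for all $P'\in\mathcal M$,
$$E_{P'}(G)=\|P\|^2-\langle P',P\rangle\ge\tfrac12\|P-P'\|^2.\tag{4}$$

For $A_i=\{a,b\}$, the linear functional $Q\mapsto Q(a)P(b)-Q(b)P(a)$ does not vanish identically on $\mathcal M$. A convex set is not covered by finitely many hyperplanes unless it lies in one of them. So there is a $Q\in\mathcal M$ at which all $r$ functionals are non-zero. The restrictions of $P$ and $Q$ to each $A_i$ are then linearly independent. Choose a gamble $D_i$, vanishing outside $A_i$, with
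$$E_P(D_i)=1,\qquad E_Q(D_i)=0.$$

Let $T_1$ begin with a chance node having one arc for each $A_i$. Any remaining states share one further arc, with reward $0$. After $A_i$, the subject chooses among the restrictions of $0,D_i,\dots,(m-1)D_i$ to $A_i$. The strategies are indexed by $j\in\{0,\dots,m-1\}^r$, and have gambles $X_j=\sum_i j_iD_i$. Writing $|j|=\sum_i j_i$, we have $E_P(X_j)=|j|$ and $E_Q(X_j)=0$. In particular, no $X_j$ beats another.

Fix an integer $s$, and let
$$V=\lambda G+s-\tfrac12,\qquad T=T_1\sqcup V,$$
where $\lambda>0$. This tree has at most $2rm+n+1$ leaves.

If $|j|\ge s$, then $E_P(V-X_j)<0$, so $V$ does not beat $X_j$. If $|j|<s$, then $E_{P'}(s-\frac12-X_j)>0$ for all $P'$ in a neighbourhood of $P$. Outside that neighbourhood, Eq. (4) bounds $E_{P'}(G)$ away from zero on $\mathcal M$. Hence $V$ beats $X_j$ for all large $\lambda$. Take $\lambda$ large enough for each of the finitely many such $j$. Strategy $j$ is then optimal in $T$ if and only if $|j|\ge s$.

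Suppose that an extensive form solution admits two distinct strategies $j,j'$ with $|j|=|j'|=s$. It also admits their coordinatewise minimum, whose sum is less than $s$, and which is therefore not optimal. Consequently,
$$\kappa(T)\ge\#\{j:|j|=s\}.$$
There are $m^r$ vectors and at most $rm$ possible sums, so some $s$ gives at least $m^{r-1}/r$. For the last bound, take $m=2$ and $s=\lfloor r/2\rfloor$, and use $2r\le n$.

*Upper bound.* Let $T$ have at most $\ell$ leaves. Cut each path at its first node with a precise event, if there is one, and regard that node as a leaf. Call the resulting tree $T'$.

At a cut node, an optimal strategy must maximize the common conditional expectation, since otherwise it is beaten. Exchanging one maximizer for another changes no expectation. Moreover, the maximizers at a cut node are the strategies of one extensive form solution, by Theorem 1. It therefore suffices to show that *every* set of strategies of $T'$ is a union of at most $\ell^{r-1}$ sets of the form $\operatorname{nfd}(S)$. The solutions at the cut nodes can then be attached to each $S$.

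We prove two claims by structural induction, for each subtree of $T'$ with event $A$ and $k$ leaves:

- (a) it has at most $k^{r(A)}$ strategies;
- (b) every set of its strategies is a union of at most $k^{\max\{r(A)-1,\,0\}}$ sets $\operatorname{nfd}(S)$.

Both are clear for a leaf. Otherwise, let the subtrees at the children have events $A_i$ and $k_i$ leaves.

At a decision node, $A_i=A$ and $r(A)\ge1$. Claim (a) follows from $\sum_i k_i^{r(A)}\le k^{r(A)}$. For (b), cover separately the given strategies that pass through each child. Then, for each $t$, join the $t$-th members of these covers at the root, leaving out children whose cover has no $t$-th member. The number of solutions used is the largest of the sizes of the covers.

At a chance node, $\sum_i r(A_i)\le r(A)$, and (a) follows by taking products. If all $r(A_i)$ vanish, then there is only one strategy. Otherwise, choose $h$ with $r(A_h)\ge1$. By (a), there are at most $k^{r(A)-r(A_h)}$ ways to fix the strategies at the other children. For each of them, the permitted continuations at child $h$ need at most $k^{r(A_h)-1}$ solutions. Multiplying gives (b). ∎

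Example 12 has $r=1$. Each further disjoint imprecise pair costs a factor of order $\ell$. If $\mathcal M$ has non-empty interior in the probability simplex, however small that interior is, then $r=\lfloor n/2\rfloor$. A tree with at most $3n+1$ leaves can then require a number of extensive form solutions that is exponential in $n$.

## 7. Discussion

### 7.1. Relationship with Subtree Perfectness

Theorem 11(ii) says that, once $\omega_0$ is excluded, the induced solution is independent of the surrounding tree. If the mixture property holds, then Eq. (3) and dominance show that $\operatorname{opt}(\cdot|A)$ maximizes $u$ whenever $\omega_0\notin A$. Statement (ii) is then literally the equation that defines subtree perfectness.

Without the mixture property, one cannot replace $\operatorname{norm}_u$ by $\operatorname{norm}_{\operatorname{opt}}$ in (ii), because conditional choice may keep gambles that are never used. For instance, take any utility maximizer, and let it keep all undominated gambles on events with at most three states. As in Example 13, the hypotheses of the theorem survive.

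The exceptional state disappears if the subject singles out no state. Call $\operatorname{opt}$ *impartial* if each state is moved by some permutation of $\Omega$ that leaves unconditional choice invariant. It suffices that each state is exchangeable with one other state.

**Corollary 15.** *Let $n\ge5$, and let $\operatorname{opt}$ be regular and impartial. If it satisfies backward induction and has equivalence, then its unconditional part maximizes a utility. If it also has the mixture property, then it is subtree perfect.*

*Proof.* The set $\mathcal U$ in the proof of Theorem 11 is invariant under every permutation that preserves unconditional choice. Its members agree off $\omega_0$, so they also agree off some other state. Hence they agree on $\Omega$. By Eq. (2), unconditional choice maximizes any one $u\in\mathcal U$. The mixture property then shows that each $\operatorname{opt}(\cdot|B)$ maximizes $u$ as well. ∎

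### 7.2. Related Work

Hammond [7] and Huntley and Troffaes [8] assume that solutions are consistent across subtrees, and deduce an ordering and a sure-thing principle. Theorem 11 assumes only that solutions can be computed backwards and recorded arc by arc. It is known from [8] that backward induction does not imply subtree perfectness. Example 12 shows that this remains so when equivalence and the mixture property are added.

Gul and Lantto [6] consider continuous monotone preferences over lotteries. They show that each of three conditions on dynamic choice, among them *dynamic programming solvability*, is equivalent to betweenness. Grant, Kajii, and Polak [4] relate this solvability to *weak decomposability* of preferences over acts, and derive an implicit additive representation. Splicing is a choice function counterpart of these conditions. For total preorders, the additivity of indifference surfaces in Lemma 7 should be credited to that work. What Theorem 9 adds is the construction of such surfaces without an ordering, and the description of how they may cross.

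The criterion in Example 4 is also known. It is a constant odds-ratio model [12], and an instance of Gul's disappointment aversion [5]. Lemma 6 is in the spirit of the decomposition of path independent choice by Aizerman and Malishevski [1], and the proof of Lemma 7 rests on a theorem of Debreu [3]. Backward induction with sets of optimal options was studied by De Cooman and Troffaes [2].

For maximality, backward induction is established in [9], and failures of subtree perfectness are examined in [10]. Theorem 14 shows that the gap between its normal and extensive form solutions is governed by a single integer attached to the credal set.

## 8. Conclusion

For regular choice functions on at least five states, backward induction and normal-extensive form equivalence restore a fixed additive utility everywhere except in one state. They put no further restriction on unconditional choice, and on four states the conclusion fails. For maximality, disjoint imprecise events determine exactly the polynomial order of the number of extensive form solutions required.

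Our characterizations use real rewards and regularity, whereas the results of [8] allow arbitrary rewards. In particular, compensation excludes bounded utilities. We have not classified the choice functions that arise without it.

## Appendix A. Proofs

### A.1. The Two Conventions for Decision Trees

In [8], the arcs of every chance node partition all of $\Omega$, and every gamble is defined on $\Omega$. A choice function in our sense becomes one in that sense by ignoring values outside the conditioning event. Intersecting each arc's event with the current event turns a consistent tree of [8] into one of ours, with the same solutions. This transfers Theorem 1 to our setting, and transfers our examples to theirs. Their conditioning properties hold automatically.

Conversely, take a choice function in the sense of [8]. Order the states, and extend each $x\in\mathbb R^B$ to $\Omega$ by the value $x(\min B)$. These extensions are $B$-consistent in the sense of [8, Definition 9]. Choosing among them defines a choice function in our sense, with the same unconditional part. It inherits path independence and dominance.

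Given one of our trees with event $B$, add the missing states at each chance node to the arc containing $\min B$, or to any arc if there is no such arc. The result is a consistent tree of [8] whose gambles are the extensions just described. Hence equivalence is inherited. Property 2 is inherited by adding $\Omega\setminus B$ to whichever of $A$ and $B\setminus A$ contains $\min B$. Thus the conclusions of Theorems 9 and 11 also hold in the setting of [8].

### A.2. Proof of Lemma 3

"Only if". In the setting of Property 6, consider
$$T=\big((x\sqcup y)\odot(z\sqcup z')\big)\sqcup\bigsqcup_{X\in\mathcal X}X.$$
Then $\operatorname{gamb}(T)=\mathcal X$. The strategies in the first branch that select $(x,z)$ and $(y,z')$ are optimal. Any extensive form solution admitting both also admits those that select $(x,z')$ and $(y,z)$. By equivalence, these are optimal too.

"If". Let $\operatorname{ev}(T)=B$. Suppose that two optimal strategies contain a node $N$. Exchanging their continuations at $N$ gives two strategies of $T$, and both are optimal. This follows from splicing if $\operatorname{ev}(N)\ne B$. If $\operatorname{ev}(N)=B$, then the two gambles are merely interchanged.

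Let $S$ be the union of all optimal strategies. It is an extensive form solution, and it admits every optimal strategy. Take any $W\in\operatorname{nfd}(S)$, and list its decision nodes as $N_1,\dots,N_k$, with ancestors before descendants. We show by induction on $i$ that some optimal strategy uses the arcs of $W$ at $N_1,\dots,N_i$.

For $i=0$, any optimal strategy will do. Let $U$ be such a strategy for $i-1$. It contains $N_i$, because it follows $W$ at all decision nodes above $N_i$. The arc of $W$ at $N_i$ belongs to some optimal strategy $V$. Replace the continuation of $U$ at $N_i$ by that of $V$. The result is optimal, and the arcs at $N_1,\dots,N_{i-1}$ are unchanged. For $i=k$, we find that $W$ is optimal. ∎

### A.3. Proof of Lemma 6

"If" is part of the definition of a tight set. For "only if", we use the following consequence of Property 1(b):
$$X\in\operatorname{opt}(\mathcal Y)\ \text{ and }\ X\notin\operatorname{opt}(\mathcal Y\cup\{Y\})\quad\Longrightarrow\quad Y\in\operatorname{opt}(\mathcal Y\cup\{Y\}).\tag{5}$$

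Let $X\in\operatorname{opt}(\mathcal X)$. Consider the sets $L\supseteq\mathcal X$ such that $X$ is optimal in every finite subset of $L$ that contains $X$. By Property 1(a), $\mathcal X$ is one of them. The union of a chain of such sets is again such a set, so Zorn's lemma gives a maximal one, $L$.

By continuity, the closure of $L$ has the same property, so $L$ is closed. By dominance, $X+\varepsilon\notin L$ for all $\varepsilon>0$. Hence $L\ne\mathbb R^\Omega$ and $X\in\partial L$.

Suppose that $Y\in L$ dominates $Y'$. For any $\mathcal Y\subseteq L$ containing $X$ and $Y$, the gamble $Y'$ is not optimal in $\mathcal Y\cup\{Y'\}$. By Eq. (5), $X$ is optimal there. Property 1(a) and the maximality of $L$ give $Y'\in L$.

Finally, let $Y\in\mathcal Y\cap\partial L$, where $\mathcal Y\subseteq L$. Take gambles $Y_k\notin L$ converging to $Y$. By maximality of $L$, there are finite sets $\mathcal Y_k\subseteq L$ containing $X$ such that $X\notin\operatorname{opt}(\mathcal Y_k\cup\{Y_k\})$. By Property 1(a), we may enlarge $\mathcal Y_k$ to contain $\mathcal Y$. Eq. (5) gives $Y_k\in\operatorname{opt}(\mathcal Y_k\cup\{Y_k\})$, and hence $Y_k\in\operatorname{opt}(\mathcal Y\cup\{Y_k\})$. By continuity, $Y\in\operatorname{opt}(\mathcal Y)$. So $L$ is tight. ∎

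### A.4. Proof of Lemma 7

We use the following form of Debreu's theorem [3, Theorem 3]. Let $k\ge3$, and consider a continuous total preorder on $\mathbb R^k$ that is strictly increasing in each coordinate. Suppose that the preorder it induces on any set of coordinates does not depend on the values at which the others are fixed. Then it is represented by a sum of continuous strictly increasing functions of the single coordinates.

Let $L$ be tight. By dominance, no point of $\partial L$ is dominated by a point of $L$.

*Step 1. Every line parallel to a coordinate axis meets $\partial L$ exactly once.*

Uniqueness follows from the preceding remark. For existence, fix $Y\in\partial L$. For the line through $X$ in direction $\omega$, take $s$ and $t$ from Property 5. Tightness gives $X+s1_\omega\notin L$.

We claim that $X'=X+t1_\omega$ lies in $L$. Otherwise, $X''=X'-a\in\partial L$ for some constant $a>0$. Then $X''$ is optimal in $\{X'',Y\}$ by tightness, but not in $\{X'',Y,X'\}$ by dominance. Eq. (5) and Property 1(a) make $X'$ optimal in $\{X',Y\}$, contrary to the choice of $t$. So the line meets both $L$ and its complement, and hence meets $\partial L$.

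Fix a state $\omega_*$, and put $C=\Omega\setminus\{\omega_*\}$. By Step 1,
$$L=\{(x,t)\in\mathbb R^C\times\mathbb R:\ t\le-g(x)\},$$
where $\partial L$ is the graph of $-g$. The function $g$ is strictly increasing in each coordinate, because boundary points do not dominate each other. It is therefore locally bounded, and since its graph is closed, it is continuous. Step 1 also shows that $g$ takes every real value along each coordinate line.

*Step 2. For no partition of $\Omega$ into two events are there $x,y,z,z'$ with*
$$x\oplus z\in L,\qquad y\oplus z'\in L,\qquad x\oplus z'\notin L,\qquad y\oplus z\notin L.$$

Suppose there were, and let $p=\min\{x,y\}$ pointwise. Both $p\oplus z$ and $p\oplus z'$ lie in $L$. On the segment from $p$ to $x$, there is an $x'\ne x$ with $x'\oplus z'\in\partial L$. On the segment from $p$ to $y$, there is a $y'$ with $y'\oplus z\in\partial L$. Since $x'\le x$ and $y'\le y$, the set
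$$\{x'\oplus z',\ y'\oplus z,\ x'\oplus z,\ y'\oplus z',\ x\oplus z\}$$
is contained in $L$. Its first two elements are optimal by tightness. By Lemma 3 and splicing, so is $x'\oplus z$. But $x\oplus z$ dominates it, a contradiction.

*Step 3. The additive representation.*

We check Debreu's hypothesis for the preorder defined by $g$. Suppose that, for some partition of $C$,
$$g(x\oplus z)\le g(y\oplus z)\qquad\text{and}\qquad g(x\oplus z')>g(y\oplus z').$$
After lowering $x$ slightly, both inequalities are strict. Extend $z$ by the value $-g(x\oplus z)$ at $\omega_*$, and extend $z'$ by the value $-g(y\oplus z')$. This produces the configuration excluded in Step 2.

Since $|C|\ge3$, Debreu's theorem gives
$$g(x)=\psi\Big(\sum_{\omega\in C}u_\omega(x(\omega))\Big),$$
where the $u_\omega$ are continuous and strictly increasing, and $\psi$ is strictly increasing on the range $J$ of the sum.

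Along each coordinate line, $g$ takes all real values, so the sum takes all values in $J$. Thus $u_\omega(\mathbb R)+b=J$ for every value $b$ of the sum of the other terms. The interval $J$ is therefore invariant under a non-zero translation, and so $J=\mathbb R$. Hence $\psi$ and all the $u_\omega$ are increasing bijections of $\mathbb R$. Setting $u_{\omega_*}(t)=-\psi^{-1}(-t)$ gives $L=L_u$. ∎

### A.5. Proof of Lemma 8

Suppose that neither of $L_u$ and $L_v$ contains the other. Use $w_\omega(X(\omega))$ as the new coordinate in state $\omega$. This affects neither inclusion nor agreement, and lets us assume that $w(X)=\sum_\omega X(\omega)$. On the hyperplane $H=\partial L_w$, we have
$$\max\{u,v\}=0.\tag{6}$$
If $v$ vanished on all of $H$, then $L_v=L_w\subseteq L_u$. So the relatively open set $O=\{X\in H:v(X)<0\}$ is non-empty, and $u=0$ on $O$. By symmetry, $u$ is also negative somewhere on $H$.

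For $X\in O$, put $f_\omega(s)=u_\omega(X(\omega)+s)-u_\omega(X(\omega))$. For distinct states $i,j,k$ and small $s,t$,
$$f_i(s)+f_j(t)+f_k(-s-t)=0.$$
Taking $t=0$ gives $f_i(s)=-f_k(-s)$ whenever $i\ne k$. So all the $f_\omega$ coincide near zero, and satisfy Cauchy's equation there. By continuity, each $u_\omega$ is affine near $X(\omega)$, with a common slope $a(X)>0$.

Fix $X\in O$, and put $a=a(X)$. For an event $A$ with $2\le|A|\le n-2$, let
$$R_A=\{Y\in H:Y=X\text{ outside }A\}.$$
At least one of $R_A$ and $R_{\Omega\setminus A}$ is contained in $O$. Otherwise there are $Y\in R_A$ and $Y'\in R_{\Omega\setminus A}$ with $v(Y)=v(Y')=0$. Then $Y+Y'-X\in H$, and
$$v(Y+Y'-X)=v(Y)+v(Y')-v(X)>0,$$
contradicting Eq. (6).

If $R_A\subseteq O$, then $a(Y)=a$ for every $Y\in R_A$, because the slope can be read off a state outside $A$. As $|A|\ge2$, each coordinate in $A$ takes all real values on $R_A$. So $u_\omega$ is affine on all of $\mathbb R$, with slope $a$, for every $\omega\in A$. The same conclusion holds for $\Omega\setminus A$ in the other case.

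Since $n\ge4$, any two states can be separated by such an event $A$. Hence there is a state $i$ such that all $u_\omega$ with $\omega\ne i$ are affine with slope $a$. Likewise, there is a state $j$ such that all $v_\omega$ with $\omega\ne j$ are affine with a common slope.

On $H$, the function $u$ now depends only on coordinate $i$, and $v$ only on coordinate $j$. Each is negative somewhere. If $i\ne j$, we could make both negative at the same point of $H$, contradicting Eq. (6). So $i=j$, and $u$ and $v$ agree off this state. ∎

### A.6. Proof of Lemma 10

Let $A=\{i,j\}$, and suppose that there are no such $x$ and $y$. Then $u(x)=u(y)$ implies $v(x)=v(y)$. Indeed, if $u(x)=u(y)$ and $v(x)<v(y)$, then raising $x$ slightly gives a pair of the excluded kind.

Put $f=v_i\circ u_i^{-1}$ and $h=v_j\circ u_j^{-1}$. Then $f(s)+h(t)$ depends only on $s+t$, so
$$f(s)+h(t)=f(s+t)+h(0)=f(0)+h(s+t)$$
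for all real $s,t$. Hence $f-f(0)$ and $h-h(0)$ are the same additive function. It is continuous and strictly increasing, so it is multiplication by some $a>0$. Thus $u$ and $v$ agree on $A$, contrary to the hypothesis. ∎
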